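# High Dimensional Classification with Arbitrary Losses: Exact Error Floor and Sharp Gain over the Square Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mai and Liao showed that, for ridge-regularized classification of a high dimensional Gaussian mixture, no smooth convex loss outperforms the square loss. We determine what can be gained by leaving that class. We prove an explicit lower bound on the classification error of global minimizers, for losses that may be non-convex, discontinuous and non-additive over the samples. The bound is attained for every mixture by a quadratic loss, which sometimes has to be concave. The square loss is therefore not optimal in general, and even a bounded monotone ramp loss can beat it. Its deficit obeys a sharp law: if some loss reaches a signal-to-noise ratio $a$, the tuned square loss reaches at least $a^2/(a+4/27)$. The supremum of the possible reduction in error, over all mixtures and sample ratios, is about 4.48 percentage points.

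## 1 Introduction

A linear classifier labels $x\in\mathbb R^p$ by the sign of $\beta^\top x$. Given $n$ labelled samples $(x_i,y_i)$, the weight vector is commonly obtained by minimizing
$$\frac1n\sum_{i=1}^n\ell(y_ix_i^\top\beta)+\frac\lambda2\|\beta\|^2. \tag{1}$$
When $n$ and $p$ are comparable, the error depends on the loss $\ell$. For two Gaussian classes $\mathcal N(\pm\mu,C)$, Mai and Liao (2019) identified the best smooth convex choice: once $\lambda$ is tuned, it is the square loss, for all $\mu$, $C$ and $n/p$.

Convexity is a computational requirement, and one may ask whether it has a statistical cost. The usual approach is to compute the limiting error of each loss and then optimize. This is difficult beyond convexity, since the minimizer can be unstable and the familiar fixed-point equations need not hold. We instead compare all losses directly with quadratic ones.

### 1.1 Related works

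For convex losses and $C=I$, the optimality of least squares was also proved by Taheri et al. (2020) in the unregularized case, and the role of the penalty was studied by Mignacco et al. (2020). Mai and Liao (2024) showed that optimality can fail for non-Gaussian mixtures. The failure found here occurs within the Gaussian model.

For non-convex losses, the closest results in the proportional regime are the following.

- Vilucchio et al. (2025) prove the replica-symmetric formula for isotropic generalized linear models, under weak convexity and a stability condition.
- Montanari and Saeed (2026) give conditions under which the empirical risk landscape trivializes, in particular for large $n/p$.
- Liu et al. (2026) establish state evolution for message passing with discontinuous proximal maps.

These works analyze a given loss and do not bound the error over all losses. When $C=I$, a bound of this kind follows from the optimality of the mean-difference rule among rotation-equivariant methods (Tiomoko, 2026, Theorem 4.1). In that case non-convexity gains nothing.

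The classifiers that attain our bound are known objects. They are the continuum directions of Jung (2018), which follow the continuum regression of Stone and Brooks (1990) and run from discriminant analysis through the mean difference to the first principal component. Their limiting error is a standard random matrix computation; see Dobriban and Wager (2018) for ridge and Tiomoko (2026) for analytic spectral filters. To our knowledge, their optimality over all losses and the sharp comparison with the square loss are new.

### 1.2 Our contribution

- We show that a global minimizer, for an arbitrary loss, performs no better than an approximate solution of a quadratic problem (Theorem 1). No uniqueness, stability or replica symmetry is assumed.
- We give the exact smallest error over all losses, for every $\mu$, $C$ and $n/p$ (Theorem 2). The bound allows the penalty to be tuned on the data, and the loss to be selected on the data from $\exp(o(n))$ candidates.
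- We bound the gain over the square loss by a universal curve (Theorem 3), and show that every point of the curve is sharp (Theorem 4).
- We exhibit a fixed, bounded, non-increasing loss that strictly beats the best convex error on a family of spiked mixtures (Corollary 2).

Section 2 sets up the problem. Section 3 states the reduction to quadratic problems, and Section 4 derives the optimality results, which Section 5 evaluates numerically. The longer proofs are in the appendices.

## 2 Problem Setup

The labels $y_i=\pm1$ are uniform and $x_i\sim\mathcal N(y_i\mu,C)$, independently over $i$. The matrix $Z=[y_1x_1,\dots,y_nx_n]$ thus has independent $\mathcal N(\mu,C)$ columns and is independent of the labels. Put
$$\hat\mu=\tfrac1nZ\mathbf 1,\qquad S=\tfrac1nZZ^\top,\qquad \hat C=S-\hat\mu\hat\mu^\top .$$
With $Q$ the standard Gaussian tail function, the error and the signal-to-noise ratio of $\beta\ne0$ are
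$$\mathrm{Err}(\beta)=Q\Big(\frac{\mu^\top\beta}{\sqrt{\beta^\top C\beta}}\Big)\ \ge\ Q\big(\sqrt{\mathrm{SNR}(\beta)}\big),\qquad \mathrm{SNR}(\beta)=\frac{(\mu^\top\beta)^2}{\beta^\top C\beta}.$$
Limits are taken as $p\to\infty$, with $n,\mu,C$ depending on $p$.

**Assumption 1 (High dimensional regime).** For a constant $K$, we have $K^{-1}\le p/n\le K$, $\|\mu\|\le K$ and $K^{-1}I\preceq C\preceq KI$.

We study the following generalization of (1):
$$\min_{\beta\in\mathbb R^p}\ L(Z^\top\beta)+\frac\lambda2\|\beta\|^2 . \tag{2}$$

**Assumption 2 (Loss functions).** The loss $L$ belongs to a set $\mathcal L$ of lower semicontinuous functions $\mathbb R^n\to\mathbb R\cup\{+\infty\}$. This set is independent of $Z$ and has at most $\exp(o(n))$ elements.

Semicontinuity serves only to avoid measurability questions. The assumption covers the sigmoid and ramp losses, the margin loss $1_{\{x<1\}}$, hard-margin constraints, and trimmed, reweighted or pairwise losses.

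Let $\mathcal B$ be the set of all $\hat\beta$ with $2^{-n}\le\|\hat\beta\|\le2^n$ that solve (2), with finite value, for some $L\in\mathcal L$ and some $\lambda\in[2^{-n},2^n]$.

A special role is played by the quadratic losses
$$\ell_\theta(x)=-x+\tfrac\theta2x^2,\qquad\theta\in\mathbb R .$$
If $I+\theta S\succ0$, then (1) with $\ell_\theta$ and $\lambda=1$ is solved by $\beta_\theta=(I+\theta S)^{-1}\hat\mu$. By the Sherman–Morrison formula, this is a positive multiple of $(I+\theta\hat C)^{-1}\hat\mu$. For $\theta>0$ it has the direction of the least squares classifier $\hat\beta_{\rm LS}(\lambda)=(\lambda I+S)^{-1}\hat\mu$ at $\lambda=1/\theta$. For $\theta<0$ the loss is concave.

## 3 Statistical Characterization

For $t$ such that $I+tC\succ0$, let $R_t=(I+tC)^{-1}$ and
$$A(t)=\mu^\top R_t\mu,\quad B(t)=\mu^\top R_tCR_t\mu,\quad \kappa(t)=\tfrac1n\operatorname{tr}(CR_t),\quad T(t)=\tfrac1n\operatorname{tr}\big[(CR_t)^2\big].$$
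Define
$$e(t)=\frac{\big(1-t^2T(t)\big)A(t)^2}{B(t)+T(t)},\qquad \mathcal D=\{t:\ I+tC\succ0,\ \ t\kappa(t)<1,\ \ t^2T(t)<1\}, \tag{3}$$
and
$$e_{\rm cvx}=\sup_{t\in\mathcal D,\ t\ge0}e(t),\qquad e_{\rm all}=\sup_{t\in\mathcal D}e(t).$$
For $t>0$, $e(t)$ is the function in Theorem 5 of Mai and Liao (2019) at $\omega=1/t$, with a misprint in its numerator corrected to agree with their formula for the mean margin. By their results, $Q(\sqrt{e_{\rm cvx}})$ is the best error of a smooth convex loss. Our proofs do not use this fact.

Some intermediate statements need the following condition, which Section 4.1 removes from the main theorem:
$$|p/n-1|\ge\delta_*\quad\text{for a constant }\delta_*>0. \tag{G}$$

### 3.1 Reduction to quadratic problems

Write
$$M(\theta,\xi)=I+\theta\hat C-\xi\hat\mu\hat\mu^\top .$$
The form $\beta^\top M(\theta,\xi)\beta$ combines the ridge penalty with the empirical variance and the squared empirical mean of the margins. If $M(\theta,\xi)\succeq0$, a unit vector on which the form nearly vanishes is an approximate minimizer of it.

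**Theorem 1 (Reduction of arbitrary losses).** *Let Assumptions 1–2 and (G) hold, and fix $\varepsilon>0$. Almost surely, for all large $p$, the following is true. For every $\hat\beta\in\mathcal B$ with $\mathrm{SNR}(\hat\beta)\ge\varepsilon$, there are $\theta,\xi\in\mathbb R$ and a unit vector $\beta$ such that*
$$M(\theta,\xi)\succeq0,\qquad\beta^\top M(\theta,\xi)\beta\le\varepsilon,\qquad\mathrm{SNR}(\hat\beta)\le\mathrm{SNR}(\beta)+\varepsilon .$$

The proof is in Appendix A. It needs no regularity of the loss, because a rotation of the data that preserves $(\hat\mu,S)$ can be transferred from the loss to the penalty.

### 3.2 Performance of quadratic problems

The next two propositions are proved in Appendices C and D.

**Proposition 1 (Upper bound on the signal-to-noise ratio).** *Let Assumption 1 and (G) hold. Almost surely, along any subsequence of $p$, any real sequences $\theta,\xi$ and unit vectors $\beta$ with $M(\theta,\xi)\succeq0$ and $\beta^\top M(\theta,\xi)\beta\to0$ satisfy*
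$$\mathrm{SNR}(\beta)\le e_{\rm all}+o(1).$$

**Proposition 2 (Attainable errors).** *Let Assumption 1 hold.*

1. *For every $\varepsilon>0$ there are a bounded deterministic sequence $\theta$ and a constant $H$ such that, almost surely for large $p$, the error of $\beta_\theta$ is at most $Q(\sqrt{e_{\rm all}})+\varepsilon$. So is the error of every minimizer of (1) with $\lambda=1$ and the non-negative loss $\max\{\ell_\theta+H,0\}$.*
2. *Almost surely, $\inf_{\lambda>0}\mathrm{Err}(\hat\beta_{\rm LS}(\lambda))\le Q(\sqrt{e_{\rm cvx}})+o(1)$, with equality under (G).*

## 4 Optimality Results

### 4.1 The error floor

Under (G), Theorem 1 with $\varepsilon\to0$ slowly and Proposition 1 give, almost surely,
$$\sup_{\hat\beta\in\mathcal B}\mathrm{SNR}(\hat\beta)\le e_{\rm all}+o(1).$$

To remove (G), we add samples that the loss ignores. Fix a small $\delta>0$. Whenever $|p/n-1|<\delta$, enlarge the sample to size $n'=\lceil(1+3\delta)n\rceil$ and regard each $L$ as a function on $\mathbb R^{n'}$. Then (G) holds, and the bound applies with (3) computed at $n'$. Mark these new quantities by a prime.

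We have $(1-4\delta)T\le T'\le T$ and $A^2/B\le\mu^\top C^{-1}\mu\le K^3$. Hence $e'(t)\le e(t)+O(\delta)$ on $\mathcal D$. If $t\in\mathcal D'\setminus\mathcal D$, then $t^2T\ge1$ or $t\kappa\ge1$. In the second case, applying $x^2\ge2x-1$ to the eigenvalues of $tCR_t$ gives $t^2T\ge2-p/n\ge1-\delta$. In both cases $e'(t)=O(\delta)$. Thus $e'_{\rm all}\le e_{\rm all}+O(\delta)$, and letting $\delta\to0$ proves the following theorem.

**Theorem 2 (Exact error floor over all losses).** *Under Assumptions 1–2, almost surely,*
$$\inf_{\hat\beta\in\mathcal B}\mathrm{Err}(\hat\beta)\ \ge\ Q(\sqrt{e_{\rm all}})-o(1).$$
*For every mixture, the truncated quadratic losses of Proposition 2 attain this bound to any prescribed accuracy.*

### 4.2 The gain over the square loss

We now compare $e(-\sigma)$ with $e(0)$, for $\sigma>0$, $-\sigma\in\mathcal D$ and $\mu\ne0$. Let $c_1\ge\dots\ge c_p$ be the eigenvalues of $C$, with eigenvectors $v_j$. Put $x_j=\sigma c_j\in(0,1)$ and $\alpha=\sigma A(-\sigma)$. Let $\langle\cdot\rangle$ denote the average over $j$ with the probability weights
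$$\frac{\sigma(\mu^\top v_j)^2}{\alpha(1-x_j)},$$
and put $\bar x=\langle x\rangle$. Then $m:=\sigma A(0)=\alpha(1-\bar x)$. By Jensen's inequality,
$$\sigma^2B(0)=\alpha\langle x(1-x)\rangle\le m\bar x,\qquad \sigma^2B(-\sigma)=\alpha\Big\langle\frac x{1-x}\Big\rangle\ge\frac{m\bar x}{(1-\bar x)^2}.$$

Set $h=\bar x/m$, $q=\sigma^2T(-\sigma)/m^2$ and $w=1/e(-\sigma)$. Since $T(0)\le T(-\sigma)$, these bounds give
$$\frac1{e(0)}\le h+q,\qquad w\,(1-qm^2)\ge h+q(1-\bar x)^2 .$$
Substitute $m=\bar x/h$ in the second inequality and minimize over $\bar x$:
$$w\ \ge\ h+q\Big[(1-\bar x)^2+\frac w{h^2}\bar x^2\Big]\ \ge\ h+\frac{qw}{w+h^2}.$$
Solving for $q$, we obtain
$$\frac1{e(0)}\ \le\ w+\frac{h^2(w-h)}w\ \le\ w+\frac4{27}w^2, \tag{4}$$
because $h^2(w-h)$ is largest at $h=2w/3$.

Let
$$\psi(a)=\frac{a^2}{a+4/27}.$$
This function is increasing and satisfies $a-4/27<\psi(a)\le a$. Inequality (4) says that $e(0)\ge\psi(e(t))$ for negative $t\in\mathcal D$. For non-negative $t\in\mathcal D$ we have $e_{\rm cvx}\ge e(t)\ge\psi(e(t))$. With Theorem 2 and Proposition 2, this yields the next result.

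**Theorem 3 (Universal bound on the gain).** *For all $\mu,C,n$ we have $e_{\rm cvx}\ge\psi(e_{\rm all})$. Under Assumptions 1–2, almost surely,*
$$\inf_{\lambda>0}\mathrm{Err}(\hat\beta_{\rm LS}(\lambda))\le\inf_{\hat\beta\in\mathcal B}\mathrm{Err}(\hat\beta)+\Delta+o(1),$$
*where*
$$\Delta=\max_{a>0}\Big[Q\big(\sqrt{\psi(a)}\big)-Q(\sqrt a)\Big]\approx0.0448 .$$

Inequality (4) also gives $e(t)<e(0)+4/27$ for negative $t$, and so provides a sufficient condition for exact optimality.

**Corollary 1 (Optimality of the square loss among all losses).** *If $e_{\rm cvx}\ge e(0)+4/27$, then $e_{\rm all}=e_{\rm cvx}$.*

In words, if tuning the penalty improves on the mean-difference rule by at least $4/27$ in signal-to-noise ratio, then no change of loss improves it further.

### 4.3 Sharpness

Consider the spiked mixtures
$$C=\mathrm{diag}(1,b,\dots,b),\qquad\mu=(\sqrt\rho,0,\dots,0)^\top,\qquad p/n\to\gamma, \tag{5}$$
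with $0<b<1$ and $\rho>0$. For $t>-1$,
$$e(t)=\frac{(1-t^2T(t))\,\rho^2}{\rho+(1+t)^2T(t)},\qquad T(t)\to\frac{\gamma b^2}{(1+tb)^2}. \tag{6}$$
All eigenvalues of $C$ are at most one, so $(1+t)^2T(t)$ is non-decreasing. Hence $e_{\rm cvx}=e(0)\to\rho^2/(\rho+\gamma b^2)$.

Given $a>0$ and a large $\gamma$, choose
$$\rho=\frac{3a}2,\qquad\gamma b^2=\frac{9a+4}{12},\qquad t=-\frac4{9a+4}.$$
Then $e_{\rm cvx}\to\psi(a)$. As $\gamma\to\infty$ we have $b\to0$, and the limiting quantities in (6) satisfy
$$1-t^2T\to\frac{27a+8}{3(9a+4)},\qquad\rho+(1+t)^2T\to\frac{3a(27a+8)}{4(9a+4)}.$$
So $t\in\mathcal D$ and $e(t)\to a$. Proposition 2 now gives the following.

**Theorem 4 (Sharpness).** *For every $a>0$ and $\varepsilon>0$ there is a mixture (5) on which, almost surely,*
$$\inf_{\lambda>0}\mathrm{Err}(\hat\beta_{\rm LS}(\lambda))\to Q\big(\sqrt{\psi(a)}\big),$$
*while a truncated concave quadratic loss has error at most $Q(\sqrt a)+\varepsilon$ for large $p$. Thus $\psi$ cannot be increased at any point, and $\Delta$ cannot be decreased.*

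The extremal loss is not monotone. A strict gain is also available with a conventional surrogate, as proved in Appendix D.

**Corollary 2 (A ramp loss beats the best convex error).** *Let $\ell(x)=2-(1+x)^2/2$ on $[-1,1]$, with $\ell=2$ to the left and $\ell=0$ to the right. On any mixture (5), for every sufficiently large fixed $\lambda$, there is $c>0$ such that, almost surely for large $p$, all minimizers of (1) have error at most $Q(\sqrt{e_{\rm cvx}})-c$.*

The gain has a simple source. In (5) the signal lies in the direction of largest variance, while the sampling noise of $\hat\mu$ is spread over many directions of small variance. The filter $(I+\theta\hat C)^{-1}$ favors the signal only when $\theta<0$.

## 5 Numerical Illustration

The table evaluates the curve of Theorems 3 and 4. The entries come from the formulas, not from simulations.

| Error of the tuned square loss (%) | 1 | 5 | 10 | 20 | 30 | 43.35 |
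|---|---|---|---|---|---|---|
| Smallest possible error of any loss (%) | 0.92 | 4.58 | 9.11 | 18.1 | 26.8 | 38.86 |

The last column corresponds to $a=0.08$, close to where the gain is largest. Much of this gain appears at moderate sample ratios. For $a=0.08$, the construction of Section 4.3 lowers the error from 43.35% to 40.0% at $p/n=10$, and to 39.2% at $p/n=100$.

## 6 Conclusion

For Gaussian mixtures with a ridge penalty, the choice of loss reduces to the choice of one curvature parameter. Convex losses cover its non-negative values. The negative values account for everything that other losses can add, and their benefit is governed exactly by the curve $a\mapsto a^2/(a+4/27)$.

The lower bound concerns global minimizers and relies on Gaussian sufficiency. It does not cover local minimizers or early-stopped algorithms. Its extension to non-Gaussian mixtures remains open.

# Appendix

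**Notations and standard facts.** The letter $c$ denotes a positive constant, except as an integration variable. Constants may depend on parameters that are held fixed, but not on $p$.

We use Gaussian concentration and the Hanson–Wright and Sudakov–Fernique inequalities (Vershynin, 2018), together with three further results.

- The singular values of an $m\times k$ standard Gaussian matrix, $m\ge k$, lie within $\sqrt k+s$ of $\sqrt m$ with probability at least $1-2\exp(-s^2/2)$ (Davidson and Szarek, 2001).
- If $U$ is Haar distributed on $SO(m)$ and $f$ is 1-Lipschitz for the Frobenius norm, then $P(|f(U)-\mathbb Ef(U)|\ge s)\le2\exp(-(m-2)s^2/24)$ (Meckes, 2019, Theorem 5.17).
- For $p\ge3$, the image of the unit sphere of $\mathbb R^p$ under a pair of quadratic forms is convex (Brickman, 1961).

We may write $\hat C=C^{1/2}G^\top GC^{1/2}/n$, where $G$ is an $(n-1)\times p$ standard Gaussian matrix independent of $\zeta=\hat\mu-\mu\sim\mathcal N(0,C/n)$. Almost surely, for every continuous $f$ on $[K^{-1},K]$,
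$$\mu^\top f(C)\zeta\to0,\qquad\zeta^\top f(C)\zeta-\tfrac1n\operatorname{tr}\big(Cf(C)\big)\to0. \tag{7}$$
This follows from Hanson–Wright and polynomial approximation, and is uniform over compact families of $f$. In particular, $\|\hat\mu\|$ is bounded above and away from zero. Also $\|S\|=O(1)$.

Under (G), the non-zero eigenvalues of $\hat C$ and $S$ are almost surely bounded away from zero. For $\hat C$ this follows from the singular value bound. For $S$, use $S\succeq\hat C$ if $p<n$. If $p>n$, project the columns of $Z$ onto a hyperplane orthogonal to $\mu$, where they are centered.

When $p>n$, the projection of $\hat\mu$ onto $\ker\hat C$ has the form $Zu$ with $\mathbf 1^\top u=1$. Under (G), therefore,
$$\|\Pi_{\ker\hat C}\,\hat\mu\|^2\ge\lambda_{\min}(Z^\top Z/n)\ge c. \tag{8}$$

## A Proof of Theorem 1

**Main idea and key steps.** As in the Rao–Blackwell argument, we condition on the sufficient statistic $(\hat\mu,S)$. The remaining randomness contains a Haar rotation, and the optimal value concentrates with respect to it. Hence the penalty of a minimizer cannot be reduced by rotating its component in a fixed low dimensional space. An energy-increment argument, of the kind used in regularity lemmas, finds such a component that carries all the signal. The separation argument behind the S-lemma then produces $\theta$ and $\xi$.

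**Detailed arguments.** We condition on $\mathcal L$ and fix an accuracy $\eta>0$ much smaller than $\varepsilon$. The constants in $O(\eta)$ depend only on $K$ and $\delta_*$.

*Step 1: a hidden rotation.* Let $E=\operatorname{range}(S)$, and take negative powers of $S$ on $E$, extended by zero. Put $a=S^{-1/2}\hat\mu$. Let $\Gamma\cong SO(\min(n,p)-1)$ be the group of rotations of $E$ that fix $a$. For $U\in\Gamma$, define
$$Z_U=S^{1/2}U^\top S^{-1/2}Z .$$
This matrix has the same $\hat\mu$ and $S$ as $Z$.

The law of $Z$ is invariant under right multiplication by orthogonal matrices fixing $\mathbf 1$. These act transitively on the matrices with a given $(\hat\mu,S)$, so the conditional law of $Z$ is the unique invariant law on that set. The map $Z\mapsto Z_U$ commutes with this action and therefore preserves that law. Thus $Z_U$ has the law of $Z$ when $U$ is Haar distributed on $\Gamma$.

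It suffices to fix a $Z$ satisfying the eigenvalue bounds above, and to prove the conclusion for $Z_U$ outside a set of $U$ of measure $\exp(-cn)$. Borel–Cantelli then finishes the proof.

Every minimizer lies in $E$, since projecting onto $E$ preserves the margins. In the variable $w=S^{1/2}\beta\in E$, problem (2) for $Z_U$ reads
$$\min_w\ \Phi(Uw)+\frac\lambda2F(w),\qquad\Phi(u)=L(Z^\top S^{-1/2}u),\quad F(w)=w^\top S^{-1}w .$$

*Step 2: rotations do not reduce the penalty.* Let $V\subset E$ contain $a$, have bounded dimension, and not depend on $U$. Let $\Gamma_V$ consist of the elements of $\Gamma$ that fix the orthogonal complement of $V$ pointwise. We claim that, outside a set of $U$ of measure $\exp(-cn)$, every $w$ arising from $\mathcal B$ satisfies
$$F(w)\le F(gw)+O(\eta)\|w\|^2\qquad\text{for all }g\in\Gamma_V. \tag{9}$$

Cover the possible $w$ by $O(n)$ shells $\Sigma=\{\varrho\le\|w\|\le2\varrho\}$. Cover the possible penalties by a geometric grid of ratio $1+\eta$, which has $O(n/\eta)$ points. For a loss, a shell and a grid value $\lambda_0$, put
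$$f(U)=\varrho^{-2}\inf_{w\in\Sigma}\Big\{\frac2{\lambda_0}\Phi(Uw)+F(w)\Big\}=\varrho^{-2}\inf_{u\in\Sigma}\Big\{\frac2{\lambda_0}\Phi(u)+F(U^\top u)\Big\}.$$
Shells on which $\Phi\equiv+\infty$ contain no minimizer and are discarded. The second expression shows that $f$ is $O(1)$-Lipschitz, whatever $\Phi$ is.

For fixed $g$, the variables $f(Ug^{-1})$ and $f(U)$ have the same law. Concentration on $\Gamma$ and a finite $\eta$-net of $\Gamma_V$ give
$$\sup_{g\in\Gamma_V}|f(Ug^{-1})-f(U)|=O(\eta)$$
outside a set of measure $\exp(-cn)$. A union bound makes this simultaneous over the $\exp(o(n))$ choices of loss, shell and grid value.

Now let $w\in\Sigma$ be a minimizer for a penalty $\lambda$ with $|\lambda/\lambda_0-1|\le\eta$. Then
$$\frac2{\lambda_0}\Phi(Uw)+F(w)\le\varrho^2\big(f(U)+O(\eta)\big).$$
Testing the infimum for $Ug^{-1}$ at $gw$ gives
$$\varrho^2f(Ug^{-1})\le\frac2{\lambda_0}\Phi(Uw)+F(gw).$$
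Adding these inequalities cancels the loss and proves (9).

*Step 3: extracting the signal.* Put $b=S^{-1/2}\mu$ and $D=S^{-1/2}CS^{-1/2}$, so that $\mathrm{SNR}(\hat\beta)=(b^\top w)^2/w^\top Dw$.

For each angle $\varphi$ in an $\eta$-net of $[0,\pi]$, choose a unit vector $y_\varphi\in E$, orthogonal to $a$, that minimizes $F(\cos\varphi\,a/\|a\|+\sin\varphi\,y)$ among such vectors. Let $V_0$ be the span of $a$, $b$ and the $y_\varphi$, enlarged if necessary to have dimension at least three. Since $F$ is Lipschitz on the unit sphere, for every $x\in E$ there is $x'\in V_0$ with
$$\|x'\|=\|x\|,\qquad a^\top x'=a^\top x,\qquad F(x')\le F(x)+O(\eta)\|x\|^2. \tag{10}$$

Set $V_{j+1}=V_j+S^{-1}V_j+DV_j$, and let $\Pi_j$ project onto $V_j$. Apply Step 2 to $V_k$ with $k=\lceil\eta^{-2}\rceil$. As (9) is homogeneous, we may normalize $\|w\|=1$. Some $j<k$ then satisfies $\|(\Pi_{j+1}-\Pi_j)w\|\le\eta$. Put $v=\Pi_jw$. For every $x\in V_j$ with $\|x\|\le1$,
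$$x^\top S^{-1}(w-v)=O(\eta),\qquad x^\top D(w-v)=O(\eta). \tag{11}$$

It follows that $w^\top Dw\ge v^\top Dv-O(\eta)$, while $b^\top w=b^\top v$. The hypothesis $\mathrm{SNR}(\hat\beta)\ge\varepsilon$ forces $\|v\|^2\ge c\varepsilon$. Therefore the unit vector $\beta$ in the direction of $S^{-1/2}v$ satisfies
$$\mathrm{SNR}(\hat\beta)\le\mathrm{SNR}(\beta)+O(\eta/\varepsilon).$$

For $g\in\Gamma_{V_j}$ we have $gw=gv+(w-v)$. So (9) and (11) give $F(v)\le F(gv)+O(\eta)$. The vectors $gv$ exhaust the vectors of $V_j$ with the same norm as $v$ and the same inner product with $a$. By (10), $F(v)\le F(x)+O(\eta)$ for every such vector $x$ in $E$.

Return to the original coordinates, and recall that projecting onto $E$ preserves the margins and does not increase the norm. For $\eta$ small enough, we obtain $\mathrm{SNR}(\hat\beta)\le\mathrm{SNR}(\beta)+\varepsilon$ and, for all $x\in\mathbb R^p$,
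$$q(x)=q(\beta)\ \Longrightarrow\ \|x\|^2>1-\varepsilon,\qquad\text{where }q(x)=\big((\hat\mu^\top x)^2,\ x^\top\hat Cx\big). \tag{12}$$

*Step 4: separation.* We may assume $\varepsilon<1$. By Brickman's theorem, $\{q(x):\|x\|\le1\}$ is a compact convex set containing the origin. By (12), it does not contain $q(\beta)/(1-\varepsilon)$. Hence some linear form $(q_1,q_2)\mapsto\xi q_1-\theta q_2$ is at most $1$ on the set and exceeds $1$ at that point. These two statements say that $M(\theta,\xi)\succeq0$ and $\beta^\top M(\theta,\xi)\beta<\varepsilon$. ∎

## B Resolvent Estimates

The first lemma is a form of the usual deterministic equivalent, proved by the standard Schur complement method (see Knowles and Yin, 2017). We give the proof because we need it uniformly in $\Lambda$ and for either sign of $\theta$.

**Lemma 1.** *Fix $\delta,\Theta>0$. Let $\theta\in[-\Theta,\Theta]$, a symmetric matrix $\Lambda$, and vectors $u,v$ of bounded norm be independent of $\hat C$. Outside an event of probability $\exp(-n^c)$, the following holds if $M=\Lambda+\theta\hat C\succeq\delta C$. With*
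$$\tau=\theta-\frac{\theta^2}n\operatorname{tr}(\hat CM^{-1}),\qquad N=\Lambda+\tau C,$$
*we have, uniformly in $\Lambda$ and $\theta$,*
$$N\succeq(\delta-o(1))C,\qquad\tau\Big(1+\frac\theta n\operatorname{tr}(CN^{-1})\Big)=\theta+o(1),\qquad u^\top M^{-1}v=u^\top N^{-1}v+o(1).$$

*Proof.* After whitening and rotating, assume $C=I$ and $\Lambda=\mathrm{diag}(d_j)$. Let $g_j$ be the $j$-th column of $G$. Let $G_j$ be $G$ without this column, and $M_j$ be $M$ without its $j$-th row and column. The Schur complement formula gives, for $k\ne j$,
$$\frac1{(M^{-1})_{jj}}=d_j+\frac1ng_j^\top W_jg_j,\qquad (M^{-1})_{jk}=-(M^{-1})_{jj}\,\frac\theta n\big(g_j^\top G_jM_j^{-1}\big)_k,$$
where $W_j=\theta I-\theta^2G_jM_j^{-1}G_j^\top/n$.

The event $\{M_j\succeq\delta I,\ \|G_j\|=O(\sqrt n)\}$ is independent of $g_j$, and $\|W_j\|=O(1)$ on it. Moreover, $M^{-1}$ differs from $M_j^{-1}$ padded with zeros by a matrix of rank one and bounded norm. So $\operatorname{tr}W_j=n\tau+O(1)$. Hanson–Wright and the Gaussian tail bound give, simultaneously for all $j\ne k$,
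$$1/(M^{-1})_{jj}=d_j+\tau+O(n^{-1/3}),\qquad(M^{-1})_{jk}=O(n^{-1/3}). \tag{13}$$

Since $0<(M^{-1})_{jj}\le1/\delta$, the first claim follows, and $(M^{-1})_{jj}=(d_j+\tau)^{-1}+O(n^{-1/3})$. The second claim follows from the definition of $\tau$ and
$$\theta\operatorname{tr}(\hat CM^{-1})=\sum_j\big(1-d_j(M^{-1})_{jj}\big)=\tau\operatorname{tr}N^{-1}+O(n^{2/3}).$$

Finally, multiply the columns of $G$ by independent random signs $s_j$. This preserves the law of $G$, the condition on $M$, and (13). The off-diagonal part of $u^\top M^{-1}v$ becomes $\sum_{j\ne k}s_js_ku_jv_k(M^{-1})_{jk}$. Its coefficient matrix has Frobenius norm $O(n^{-1/3})$. Hanson–Wright in the signs bounds the sum by $n^{-1/6}$ with the required probability. ∎

By a union bound and Borel–Cantelli, Lemma 1 holds almost surely for all the matrices $M(\theta,\xi)+hC$ with $\theta,\xi\in n^{-1}\mathbb Z$, $|\theta|\le\Theta$ and $|\xi|\le n$, and for $u,v\in\{\mu,\hat\mu\}$. Here $h,\delta,\Theta$ range over fixed rationals. From now on we work on this event and on the event of the standard facts.

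**Lemma 2.** *Let $\theta$ be a bounded sequence with $I+\theta\hat C\succeq cI$, and let $\beta=(I+\theta\hat C)^{-1}\hat\mu$. There is a bounded sequence $t\in\mathcal D$, non-negative when $\theta\ge0$, such that for some constant $c'>0$,*
$$I+tC\succeq c'I,\qquad t^2T(t)\le1-c',\qquad t\big(1+\theta\kappa(t)\big)=\theta+o(1),$$
$$\hat\mu^\top\beta=A(t)+\kappa(t)+o(1),\qquad\frac{\mu^\top\beta}{\sqrt{\beta^\top C\beta}}=\sqrt{e(t)}+o(1).$$

*Proof.* Rounding $\theta$ down to the grid changes $\beta$ by $O(1/n)$. Let $\tau_h$ be the value of $\tau$ for $M=I+\theta\hat C+hC$, with $h\in[0,1]$. By its definition, $\tau_h$ is non-decreasing in $h$ and has bounded derivatives of the first two orders.

Put $t=\tau_0$. If $\theta\ge0$, then $t\ge0$ because $\hat C$ has rank less than $n$. Lemma 1 gives $I+tC\succeq c'I$ and, for rational $h$,
$$\tau_h\big(1+\theta\kappa(h+\tau_h)\big)=\theta+o(1),\qquad\hat\mu^\top(I+\theta\hat C+hC)^{-1}\hat\mu=\hat\mu^\top R_{h+\tau_h}\hat\mu+o(1).$$
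Both sides of each relation have bounded second derivatives in $h$, so we may differentiate at $h=0$. Write $\tau'$ for the derivative there. Using (7), we get
$$\tau'(1+\theta\kappa)=\theta tT(1+\tau')+o(1),\qquad\beta^\top C\beta=(1+\tau')(B+T)+o(1).$$

Multiplying the first relation by $t$ gives $\theta\,[\tau'-t^2T(1+\tau')]=o(1)$. The bracket is also $O(\theta^2)$, so it is $o(1)$. Thus
$$(1+\tau')(1-t^2T)=1+o(1).$$
Lemma 1 and (7) further give $\mu^\top\beta=A+o(1)$ and $\hat\mu^\top\beta=A+\kappa+o(1)$. This proves the displayed claims.

It remains to check $t\kappa<1$. If $t>0$, then $\theta\ge t>0$, and $t\kappa=\theta\kappa/(1+\theta\kappa)+o(1)$ stays below one. ∎

## C Proof of Proposition 1

**Main idea and key steps.** For $\theta\ge0$, the vector $\beta$ is close to a least squares classifier. For $\theta<0$, the matrix $I+\theta\hat C$ may be singular or indefinite. We then add a small multiple of $C$, use Lemma 1 to replace $\hat C$ by $C$, and analyze the resulting problem through spectral measures.

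**Detailed arguments.** Suppose that the claim fails. Pass to a subsequence on which
$$\mathrm{SNR}(\beta)\to e_\infty,\qquad e_{\rm all}\to\bar e<e_\infty,\qquad\theta\to\theta_\infty .$$
Write $M=M(\theta,\xi)$. The form $I+\theta\hat C$ is non-negative on $\hat\mu^\perp$, and $\hat C$ has two eigenvalues bounded away from zero. Hence $\theta_\infty\in(-\infty,+\infty]$.

*Step 1: the case $\theta_\infty\ge0$.* Let $P=I+\theta\hat C\succeq I/2$. The condition $M\succeq0$ gives $\xi\le1/\hat\mu^\top P^{-1}\hat\mu$. Therefore
$$\min_s\,(\beta-sP^{-1}\hat\mu)^\top P(\beta-sP^{-1}\hat\mu)=\beta^\top P\beta-\frac{(\hat\mu^\top\beta)^2}{\hat\mu^\top P^{-1}\hat\mu}\le\beta^\top M\beta\to0 .$$
So $\mathrm{SNR}(\beta)=\mathrm{SNR}(P^{-1}\hat\mu)+o(1)$. If $\theta_\infty$ is finite, Lemma 2 gives a contradiction.

For $\theta\ge\Theta$, the direction of $P^{-1}\hat\mu$ is within $O(1/\Theta)$ of its limit as $\theta\to\infty$. That limit is the direction of $\hat C^{-1}\hat\mu$ if $p<n$, and of the vector in (8) if $p>n$. If $\theta_\infty=\infty$, we thus obtain the same contradiction by applying Lemma 2 at a large fixed $\Theta$. The same reasoning proves
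$$\sup_{\lambda>0}\mathrm{SNR}(\hat\beta_{\rm LS}(\lambda))\le e_{\rm cvx}+o(1). \tag{14}$$

*Step 2: transfer to the population when $\theta_\infty<0$.* Testing $M\succeq0$ at $\hat\mu$ shows that $\xi$ is bounded above. Replace $\xi$ by $\max(\xi,-n)$. This does not increase $\beta^\top M\beta$. It leaves $M\succeq-O(1/n)I$, as one sees by splitting a vector along $\hat\mu$ and $\hat\mu^\perp$ and completing the square. Now round $\theta$ and $\xi$ to the grid, which changes $M$ by $O(1/n)$.

Fix a small rational $\delta>0$. Apply Lemma 1 to $M+h_iC$, with $h_0=\delta^2$ and $h_1=\delta$. We obtain $\tau_0\le\tau_1\le\theta$ and positive definite matrices
$$N_i=I+t_iC-\xi\hat\mu\hat\mu^\top,\qquad t_i=h_i+\tau_i<0 .$$
Put
$$u=t_1-t_0\ge\delta-\delta^2,\qquad\kappa_i=\tfrac1n\operatorname{tr}(CN_i^{-1}),\qquad T_1=\tfrac1n\operatorname{tr}\big[(CN_1^{-1})^2\big].$$
Since $N_1=N_0+uC$, the resolvent identity gives $\kappa_0-\kappa_1\ge uT_1$. Eliminating $\theta$ from the relations $\tau_i=\theta(1-\tau_i\kappa_i)+o(1)$ gives
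$$u-(\delta-\delta^2)=\tau_1-\tau_0=\tau_0\tau_1(\kappa_0-\kappa_1)+o(1).$$
As $\tau_0\tau_1\ge t_1^2$, we conclude that
$$(\delta-\delta^2)/u\le1-t_1^2T_1+o(1). \tag{15}$$

Let $y=N_1^{-1}\mu$. Cauchy–Schwarz for the form $M+\delta C$, followed by Lemma 1, gives
$$e_\infty\le\delta\,\mu^\top(M+\delta C)^{-1}\mu+o(1)=\delta\,\mu^\top y+o(1). \tag{16}$$
Hence $x=y/\|y\|$ satisfies $\|N_1x\|\le2K^2\delta/e_\infty$ for large $p$. Also $\mu^\top y=y^\top N_1y\ge u\,y^\top Cy$, so $\mathrm{SNR}(x)\ge u\,\mu^\top y$. With (15) and (16), this gives
$$(1-\delta)\,e_\infty\le(1-t_1^2T_1)\,\mathrm{SNR}(x)+o(1). \tag{17}$$

Write $\sigma_p=-t_1\ge|\theta|-\delta$. The positive definite matrix $C^{-1/2}N_1C^{-1/2}$ is a rank-one perturbation of $C^{-1}-\sigma_pI$. By interlacing,
$$\sigma_pc_2<1,\qquad T_1\ge\frac1n\sum_{j\ge2}\frac{c_j^2}{(1-\sigma_pc_j)^2}. \tag{18}$$

*Step 3: passage to the limit.* Let $\delta\to0$ slowly with $p$. Then $N_1x\to0$, that is,
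$$(I-\sigma_pC)x=\eta_p\hat\mu+o(1),\qquad\eta_p=\xi\,\hat\mu^\top x. \tag{19}$$
The sequence $\eta_p$ is bounded, because $\|\hat\mu\|$ is bounded away from zero. Pass to a subsequence, and change the sign of $x$ if needed, so that $\mathrm{SNR}(x)$ converges and
$$\sigma_p\to\sigma>0,\quad\eta_p\to\eta\ge0,\quad c_1\to\bar c,\quad\sum_j(\mu^\top v_j)^2\delta_{c_j}\to\nu,\quad\frac1n\sum_jc_j\delta_{c_j}\to\pi .$$
The last two limits are weak limits of measures. Define
$$\bar A(s)=\int\frac{d\nu(c)}{1-sc},\qquad\bar B(s)=\int\frac{c\,d\nu(c)}{(1-sc)^2},\qquad\bar T(s)=\int\frac{c\,d\pi(c)}{(1-sc)^2}.$$
By (17), (18) and Fatou's lemma, $\pi$ is carried by $\{c<1/\sigma\}$, and
$$\omega:=1-\sigma^2\bar T(\sigma)>0,\qquad e_\infty\le\omega\lim\mathrm{SNR}(x).$$

Let $\mathcal R$ be the supremum of $\bar A(s)^2/(\bar B(s)+\bar T(s))$ over $0\le s<\min(\sigma,1/\bar c)$. For each such $s$, we have $1-s^2\bar T(s)\ge\omega$, and $-s\in\mathcal D$ for large $p$. Hence $\bar e\ge\omega\mathcal R$. A contradiction will follow from
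$$\lim\mathrm{SNR}(x)\le\mathcal R. \tag{20}$$
We shall use that
$$\sigma\bar c\ge1\quad\Longrightarrow\quad\mathcal R\ge\nu(\{\bar c\})/\bar c. \tag{21}$$
Indeed, as $s\uparrow1/\bar c$, we have $(1-s\bar c)\bar A\to\nu(\{\bar c\})$ and $(1-s\bar c)^2\bar B\to\bar c\,\nu(\{\bar c\})$, while $\bar T$ stays bounded.

*Step 4: description of $x$.* Let $\chi_r(c)=\min\{1,(|1-\sigma c|/r-1)_+\}$. For fixed $r>0$, (19) gives
$$\chi_r(C)x=\eta f_r(C)\hat\mu+o(1),\qquad f_r(c)=\frac{\chi_r(c)}{1-\sigma c}. \tag{22}$$

If $\eta=0$, then $\chi_r(C)x\to0$. Apply Cauchy–Schwarz and (7), let $r\to0$, and recall that $\pi(\{1/\sigma\})=0$. This yields
$$\limsup(\mu^\top x)^2\le\nu(\{1/\sigma\}),\qquad\zeta^\top x\to0,\qquad x^\top Cx\to1/\sigma. \tag{23}$$

If $\eta>0$, then (19) also gives $\|(I-\chi_r(C))\hat\mu\|\le2r/\eta+o(1)$. By (7), $\nu+\pi$ has no atom at $1/\sigma$. So the contribution of $(I-\chi_r(C))x$ to $\mu^\top x$ and $\zeta^\top x$ vanishes as $r\to0$. From (22) and (7) we get
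$$\liminf x^\top Cx\ge\eta^2\big(\bar B(\sigma)+\bar T(\sigma)\big),\qquad\mu^\top x\to\eta\bar A(\sigma),\qquad\zeta^\top x\to\eta\int\frac{d\pi(c)}{1-\sigma c}\ge0. \tag{24}$$
The first relation follows by monotone convergence, and it makes the integrals in the other two absolutely convergent.

*Step 5: proof of (20).* Suppose first that $\sigma\bar c\le1$.

- If $\eta>0$, then (24) and monotone convergence as $s\uparrow\sigma$ give (20).
- If $\eta=0$, then (23) forces $\sigma\bar c=1$, and (20) follows from (23) and (21).

Suppose now that $\sigma\bar c>1$. By (18), $\nu$ is carried by $\{\bar c\}\cup\{c\le1/\sigma\}$. The inequality $v_1^\top N_1v_1>0$ shows that $\xi$ is negative and bounded away from zero. Recall that $\hat\mu^\top x=\eta_p/\xi$.

- If $\eta=0$, then $\mu^\top x=\hat\mu^\top x-\zeta^\top x\to0$, and (20) holds.
- If $\eta>0$, then $\hat\mu^\top x\le0$ for large $p$, so (24) implies $\bar A(\sigma)\le0$. Only the atom at $\bar c$ contributes negatively to $\bar A(\sigma)$. Therefore
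$$|\bar A(\sigma)|\le\frac{\nu(\{\bar c\})}{\sigma\bar c-1},\qquad\bar B(\sigma)\ge\frac{\bar c\,\nu(\{\bar c\})}{(\sigma\bar c-1)^2}.$$
By (24), $\lim\mathrm{SNR}(x)\le\nu(\{\bar c\})/\bar c$, and (21) gives (20). ∎

## D Proofs of Proposition 2 and Corollary 2

We first choose a nearly optimal $t$ away from the boundary of $\mathcal D$. We then realize it by a strongly convex problem, and finally truncate the loss.

*Step 1: the negative branch.* Regard $A,B,T,e$ as functions of $\sigma=-t\ge0$. Then $A'=B$ and $T'\ge0$, and Cauchy–Schwarz gives $AB'\ge2B^2$. Hence
$$\Big(\frac{A^2}{B+T}\Big)'\le\frac{2ABT}{(B+T)^2}.$$
On $\mathcal D$ it follows that
$$\frac{de}{d\sigma}\le\frac{2AT}{B+T}\Big(\frac B{B+T}-\sigma A\Big)\le\frac A2. \tag{25}$$
The product $\sigma A$ is non-decreasing, and $e$ is non-increasing in $\sigma$ once $\sigma A\ge1$. Given $r\in(0,1/2)$, we can thus choose $t_*\in\mathcal D$ with
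$$e(t_*)\ge e_{\rm all}-r,\qquad1+t_*A(t_*)\ge0 .$$

*Step 2: choice of $\theta$.* Constants may now depend on $r$. In each case below we define $t$, and set $\theta=t/(1-t\kappa(t))$.

If $t_*\ge0$, take $t=t_*/(1+rt_*)\le1/r$. Each $t/(1+tc_j)$ lies between $(1+Kr)^{-1}$ and $1$ times its value at $t_*$. So $e(t)\ge(1+Kr)^{-2}e(t_*)$. Moreover $t^2T(t)\le t\kappa(t)\le1-c$. This is immediate if $t_*\le1/(2K^2)$. Otherwise it follows by comparing $c_j/(t_*^{-1}+r+c_j)$ with $c_j/(t_*^{-1}+c_j)$. Thus $\theta$ is bounded and non-negative.

If $t_*<0$, take $t=(1-r)t_*$ and $\sigma=|t|$. By (25) and monotonicity,
$$e(t)\ge e(t_*)-r/2,\qquad I+tC\succeq rI,\qquad t^2T(t)\le(1-r)^2,\qquad1+tA(t)\ge r .$$
Here $\theta=-1/\phi(\sigma)$, where $\phi(s)=1/s+\kappa(-s)$, and $|\theta|\le K$.

We check that $I+\theta\hat C\succeq cI$ in this case. Let $g\in\mathbb R^{n-1}$ and $h\in\mathbb R^p$ be independent standard Gaussian vectors. For $0<s<1/c_1$,
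$$\mathbb E\|GC^{1/2}\|\le\mathbb E\sup_{\|x\|=1}\big(\|g\|\|C^{1/2}x\|+h^\top C^{1/2}x\big)\le\mathbb E\sqrt{\|g\|^2/s+h^\top CR_{-s}h}\le\sqrt{n\phi(s)} .$$
The first inequality is Sudakov–Fernique. The second is Cauchy–Schwarz, using $s\,x^\top Cx+x^\top(I-sC)x=1$. By Gaussian concentration, $\|\hat C\|^{1/2}\le\phi(\sigma')^{1/2}+o(1)$ almost surely, where $\sigma'=(1-r/2)|t_*|$.

On $[\sigma,\sigma']$ we have $\phi'(s)=-(1-s^2T(-s))/s^2\le-r/(2s^2)$. Thus $\phi(\sigma)-\phi(\sigma')\ge r^2/(4\sigma)$, whereas $\sigma\phi(\sigma)\le1+K/r$. It follows that $|\theta|\,\|\hat C\|\le1-c$ for large $p$, as required.

*Step 3: the error of $\beta_\theta$.* In both cases, Lemma 2 provides $\hat t$ with $\hat t=\theta(1-\hat t\kappa(\hat t))+o(1)$. Our $t$ satisfies this equation exactly. Eliminating $\theta$ gives
$$(\hat t-t)\Big(1-\frac{t\hat t}n\operatorname{tr}(CR_tCR_{\hat t})\Big)=o(1).$$
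By Cauchy–Schwarz, the second factor is bounded away from zero, so $\hat t=t+o(1)$. Consequently
$$1+\theta\hat\mu^\top(I+\theta\hat C)^{-1}\hat\mu=\frac{1+tA(t)}{1-t\kappa(t)}+o(1)\ge c .$$
By Sherman–Morrison, $I+\theta S\succeq cI$. So $\beta_\theta$ minimizes a strongly convex objective, has norm of order one, and satisfies
$$\mathrm{Err}(\beta_\theta)=Q\big(\sqrt{e(t)}\big)+o(1).$$
Taking $r$ small proves part 1 for $\beta_\theta$. Restricting to $t_*\ge0$ gives the inequality in part 2, with $\theta=0$ understood as $\lambda\to\infty$. Equality under (G) follows from (14).

*Step 4: truncation.* Given $(\hat\mu,S)$, the margin vector $Z^\top\beta_\theta$ is a bounded multiple of $\mathbf 1$ plus a uniform vector on a sphere of radius $O(\sqrt n)$ in $\mathbf 1^\perp$. Write the latter as a normalized Gaussian vector. It follows that the empirical sixth moment of the margins is almost surely bounded.

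Let $\ell\ge\ell_\theta$, and let $\hat\beta$ minimize (1) with the loss $\ell$ and $\lambda=1$. Comparing objectives and using the strong convexity of the quadratic one, we get
$$c\,\|\hat\beta-\beta_\theta\|^2\le\frac1n\sum_{i=1}^n(\ell-\ell_\theta)(y_ix_i^\top\beta_\theta). \tag{26}$$
For $\ell=\max\{\ell_\theta,-H\}$ we have $\ell-\ell_\theta\le\ell_\theta^2/(4H)$, so the right side is $O(1/H)$. Adding $H$ to the loss does not change the minimizers. Taking $H$ large completes the proof of Proposition 2. ∎

*Proof of Corollary 2.* Put $\theta=-1/\lambda$, with $\lambda$ large enough that $I+\theta S\succeq I/2$. In the variable $\lambda\beta$, problem (1) has penalty parameter $1$ and loss
$$\tilde\ell(x)=\lambda\big(\ell(x/\lambda)-3/2\big).$$
This loss equals $\ell_\theta$ on $[-\lambda,\lambda]$, and $0\le\tilde\ell(x)-\ell_\theta(x)\le2x^6/\lambda^5$ everywhere. By (26), its minimizers lie within $O(\lambda^{-5/2})$ of $\beta_\theta$, with constants independent of $\lambda$.

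Lemma 2 gives $\mathrm{Err}(\beta_\theta)=Q(\sqrt{e(t)})+o(1)$. By the definition of $\tau$, we have $t=-1/\lambda+O(\lambda^{-2})+o(1)$. From (6),
$$\frac{de}{dt}(0)\to-\frac{2\rho^2\gamma b^2(1-b)}{(\rho+\gamma b^2)^2}<0 .$$
The error of every minimizer is therefore at most $Q(\sqrt{e(0)})-c/\lambda+O(\lambda^{-2})+o(1)$. Since $e(0)=e_{\rm cvx}$ on the mixtures (5), the corollary follows. ∎
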